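# The Normalized Cut and the Delay of the First Phase Transition in Information Bottleneck Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a finite system $p(X,Y)$, the uniform quantizer of the Information Bottleneck and Information Distortion problems loses local stability at $\beta^*=1/\lambda_2$, where $\lambda_2$ is an eigenvalue of a graph on $Y$. If $Y$ is first replaced by a hard quantization with $N$ classes, this transition is delayed. We ask how large the delay is for the best quantization of the worst system. Assume $1<\beta^*<\infty$ and write $\beta^*=(\sinh\ell/\ell)^2$. For $N=2$ we give the exact answer, which is a sharp Cheeger inequality. Some level set of the bifurcating direction has normalized cut at most $\coth\ell-\ell/\sinh^2\ell$, and this bound is optimal for every $\ell$. It holds for all finite graphs with a nonnegative, positive semidefinite weight matrix, and for these it gives $1-\lambda_2\ge\frac34(\min Ncut)^2$ with the best constant. For general $N$, the worst relative delay over all finite alphabets is $\ell/N$ up to absolute constants. For fixed $N$ we find its leading constant as $\beta^*\to1$ and as $\beta^*\to\infty$.

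**Keywords:** information bottleneck; phase transition; normalized cut; Cheeger inequality; maximal correlation

## 1. Introduction

The aim of this paper is to measure how much of the first phase transition of a system can be seen through a hard quantizer. Gedeon, Parker and Dimitrov [1] showed that the location of this transition is the same for any number of soft classes. They also showed, following [2], that its direction solves the relaxed Normalized Cut problem of Shi and Malik [3] on a graph built from the data.

The exact normalized cut has an interpretation of the same kind. If the symbols on each side of a cut are merged, the resulting two-symbol system has its first phase transition at $1/(1-Ncut)$. The error of the relaxation is therefore the amount by which merging symbols delays the transition. In this form the question makes sense for any number of classes. How long can the delay be, if the classes are chosen as well as possible?

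The transition belongs to two optimization problems over conditional probabilities $q(t|y)$. They are the Information Distortion problem [4] and the Information Bottleneck problem [5],

$$\max_q\ F_H:=H(T|Y)+\beta I(X;T),\qquad \max_q\ F_I:=-I(Y;T)+\beta I(X;T). \tag{1}$$

As in [1], the *first phase transition* is the value $\beta^*$ beyond which the Hessian at the uniform quantizer has a positive direction. Global optimality can be lost earlier [6], and we do not study that threshold.

### 1.1. Outline of the Results

In Section 2 we define the worst-case delay. In Section 3 we encode the level sets of the bifurcating direction in one positive definite function on the line, from which all our upper bounds follow. In Section 4 we construct the systems that give the lower bounds.

In Section 5 we solve the two-class problem. Bounds on cuts in terms of $\lambda_2$ go back, for Markov chains, to [7,8], and Montenegro [9] proved $1-\lambda_2\ge\frac14(\min Ncut)^2$ without any positivity assumption on the spectrum. For small eigenvalues, passing to indicator functions is known to cost a logarithmic factor [10,11].

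The closest earlier result is due to Peyre [12]. If all correlations between indicator functions of two random variables are at most $\tau$ in absolute value, then their maximal correlation is at most $\tau(1+\ln(1/\tau))$. This is optimal for general pairs. Applied to the two ends of a random edge of our graph, it gives

$$\lambda_2\le\kappa\,(1+\ln(1/\kappa)),\qquad \kappa:=1-\min Ncut. \tag{2}$$

We replace (2) by the optimal bound for these graphs, at every value of $\lambda_2$. As $\kappa\to0$ the right-hand side is halved. As $\kappa\to1$ the constant $\frac12$ which (2) gives in Cheeger's inequality becomes $\frac34$.

In Section 6 we treat $N$ classes. Bhatt, Nazer, Ordentlich and Polyanskiy [13] studied the analogous question for mutual information. For binary $X$ they showed that on the order of $\log(1/I(X;Y))$ classes are needed in the worst case to retain a fixed fraction of a small information. They also showed that no guarantee exists when the alphabet of $X$ is unrestricted. For the phase transition we obtain bounds that are free of both alphabets and match up to absolute constants.

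## 2. Formulation of the Problem

Let $X$ and $Y$ be finite, with positive marginals and $|Y|\ge2$. The graph $H$ of [1] has vertex set $Y$ and weights

$$w(y,y')=\sum_x\frac{p(x,y)\,p(x,y')}{p(x)}.$$

We write $\langle f,g\rangle=\sum_yp(y)f(y)g(y)$ and call $f$ *centered* if $\langle f,1\rangle=0$. The matrix $Q(y,y')=w(y,y')/p(y)$ is self-adjoint for this product, and

$$\langle f,Qf\rangle=E\big[(E[f(Y)|X])^2\big].$$

The weights therefore have the following property.

**(P)** *The matrix $w$ is symmetric, entrywise nonnegative and positive semidefinite, and its row sums form a positive probability vector $p(y)$.*

Our upper bounds use only (P). They apply to every finite reversible Markov chain with nonnegative spectrum.

The second eigenvalue of $Q$ is

$$\lambda:=\lambda_2=\max\left\{\frac{\langle f,Qf\rangle}{\langle f,f\rangle}:\ f\ne0\text{ centered}\right\}. \tag{3}$$

This is the squared maximal correlation of $X$ and $Y$. By [1, Theorem 4.1], both problems (1) have $\beta^*=1/\lambda$. We fix a centered unit eigenvector $v$ for $\lambda$ and call it the *bifurcating direction*. A *level set* is a nonempty proper subset of $Y$ of the form $\{v\ge c\}$.

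### 2.1. The Quantized System

A *hard quantizer* is a nonconstant function $T$ of $Y$. The system $p(X,T)$ has its first phase transition at $1/\lambda(T)$, where $\lambda(T)$ is the maximum in (3) over functions of $T$. In particular $\lambda(T)\le\lambda$.

For a nonempty proper subset $A$ of $Y$, the normalized cut is

$$Ncut(A)=\frac{w(A,A^c)}{p(A)}+\frac{w(A,A^c)}{p(A^c)}=\frac{w(A,A^c)}{p(A)\,p(A^c)},$$

where $w(A,B)$ is the sum of the weights over $A\times B$.

**Lemma 2.1** *If $T$ has the two classes $A$ and $A^c$, then $\lambda(T)=1-Ncut(A)$.*

**Proof.** Let $a=p(A)$. The centered functions of $T$ are the multiples of $f=1_A-a$. We have $\langle f,f\rangle=a(1-a)$ and $\langle f,Qf\rangle=a(1-a)-w(A,A^c)$. □

For $N\ge2$, let $\kappa_N$ be the largest $\lambda(T)$ over hard quantizers with at most $N$ classes. Let $\tilde\kappa_N\le\kappa_N$ be the largest value over *threshold quantizers*, which record only the membership of $y$ in at most $N-1$ level sets. Throughout we write $n:=N-1$.

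We parameterize $\lambda\in(0,1)$ by the strictly decreasing function

$$\Lambda(\ell):=\frac{\ell^2}{\sinh^2\ell},\qquad \ell>0.$$

Then $\ell\sim\sqrt{3(\beta^*-1)}$ as $\beta^*\to1$, and $\ell\sim\frac12\ln\beta^*$ as $\beta^*\to\infty$. The *worst-case delay* is

$$D_N(\ell):=\sup\left\{\frac{\lambda}{\kappa_N}:\ p(X,Y)\text{ finite},\ \lambda=\Lambda(\ell)\right\}.$$

Thus $D_N(\ell)\beta^*$ is the smallest value by which we can always make the quantized system undergo its first transition.

### 2.2. Elementary Estimates

We will need the derivative of $\ell\coth\ell$,

$$h(\ell):=\coth\ell-\frac{\ell}{\sinh^2\ell}=\sum_{k\ge1}\frac{4\pi^2k^2\ell}{(\ell^2+\pi^2k^2)^2}.$$

The series comes from the partial fraction expansion of $\coth$. Together with the power series of $\sinh$, it gives

$$h(\ell)\le\tfrac23\ell,\qquad \ell\coth\ell\le1+\tfrac13\ell^2\qquad(\ell>0), \tag{4}$$

$$h(\ell)\ge\tfrac12\ell,\qquad 1-\Lambda(\ell)\le\Lambda(\ell)^{-1}-1\le\ell^2\qquad(0<\ell\le1). \tag{5}$$

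As $\ell\to0$ we have $h=\frac23\ell+O(\ell^3)$ and $\Lambda=1-\frac13\ell^2+O(\ell^4)$. Finally, since $\frac{1-\ell}{1+\ell}\le e^{-2\ell}\le1$,

$$d(\ell):=\frac{\Lambda(\ell)}{1-h(\ell)}=\frac{2\ell^2}{2\ell-1+e^{-2\ell}}\quad\text{satisfies}\quad \ell\le d(\ell)\le1+\ell. \tag{6}$$

Our Fourier transform is $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$. The symbol $\lesssim$ hides an absolute constant.

## 3. The Level Sets of the Bifurcating Direction

We first arrange the level sets along a line so that their averaged inner products are the same for every system. The normalization of the indicators is the one in Doob's transformation of the Brownian bridge into Brownian motion [14].

**Lemma 3.1** *Assume (P). There is an even continuous function $m:\mathbf R\to\mathbf R$, with $|m(s)|=O(e^{-|s|})$, such that*

*(a) $m(s)\le e^{-|s|}$ for all $s$;*

*(b) $0\le\hat m(\xi)\le2\lambda/(1+\xi^2)$ for all $\xi$, and $\hat m(0)=2\lambda$;*

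*(c) for every $n\ge1$ and all real $u_1,\dots,u_n$ and $c_1,\dots,c_n$,*

$$\sum_{i,j}c_ic_j\,m(u_i-u_j)\le\tilde\kappa_{n+1}\sum_{i,j}c_ic_j\,e^{-|u_i-u_j|}.$$

**Proof.** Let $v_1>\dots>v_J$ be the distinct values of $v$. For $i<J$ put

$$A_i=\{v\ge v_i\},\qquad a_i=p(A_i),\qquad \chi_i=\frac{1_{A_i}-a_i}{1-a_i},\qquad o_i=\frac{a_i}{1-a_i}.$$

Let $i\le j$. The weights are nonnegative, so $w(A_i,A_j)\le a_i$, and

$$\langle\chi_i,Q\chi_j\rangle\le\frac{a_i-a_ia_j}{(1-a_i)(1-a_j)}=\langle\chi_i,\chi_j\rangle=o_i. \tag{7}$$

Since $v$ is centered, $v=\sum_{i<J}b_i\chi_i$ with $b_i=(v_i-v_{i+1})(1-a_i)>0$. Put $t_i=\sum_{i\le j<J}b_j$ and $t_J=0$. Define $\chi(t)=\chi_i$ and $o(t)=o_i$ for $t\in(t_{i+1},t_i]$, and let both vanish for $t>t_1$. Then

$$v=\int_0^\infty\chi(t)\,dt,\qquad\langle\chi(t),\chi(t')\rangle=o(\max(t,t')).$$

It follows that $1=\langle v,v\rangle=2\int_0^\infty t\,o(t)\,dt$.

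Now let $z(u)=e^u\chi(e^u)$. This is a centered function on $Y$ for each $u$, and $\int z(u)\,du=v$. For $s\ge0$,

$$2\int\langle z(u),z(u+s)\rangle\,du=2\int e^{2u+s}o(e^{u+s})\,du=e^{-s}. \tag{8}$$

By symmetry the left side equals $e^{-|s|}$ for all $s$. We define

$$m(s):=2\int\langle z(u),Qz(u+s)\rangle\,du.$$

The function $z(u)$ is $O(e^u)$ and vanishes for large $u$. Hence $m$ is continuous and has the stated decay. It is even because $Q$ is self-adjoint. Statement (a) follows from (7) and (8).

With the Hermitian extension of the inner product, $\hat m(\xi)=2\langle\hat z(\xi),Q\hat z(\xi)\rangle$. In the same way (8) gives $\langle\hat z(\xi),\hat z(\xi)\rangle=1/(1+\xi^2)$. Since $0\le Q\le\lambda$ on centered functions and $\hat z(0)=v$, we obtain (b).

Finally, $f_u=\sum_ic_iz(u+u_i)$ is centered and depends only on membership in at most $n$ level sets. Therefore $\langle f_u,Qf_u\rangle\le\tilde\kappa_{n+1}\langle f_u,f_u\rangle$. Integration over $u$ gives (c). □

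We will compare values of $m$ with its integral by Poisson summation, as in the linear programming bounds of Cohn and Elkies [15]. Here this amounts to rounding $v$ at a randomly shifted geometric sequence of levels, a relative of the dyadic rounding in [11].

**Lemma 3.2** *Let $F$ be continuous, with $|F(s)|=O(e^{-|s|})$ and $\hat F\ge0$. Then $\hat F(0)\le M\sum_{k\in\mathbf Z}F(kM)$ for every $M>0$.*

**Proof.** The periodic function $\sum_kF(s+kM)$ is continuous, and its Fourier coefficients $\hat F(2\pi j/M)/M$ are nonnegative. By Fejér's theorem, its value at $0$ is at least the coefficient with $j=0$. □

## 4. A Scale-Invariant System

Our examples come from a scale-invariant measure placed in a small part of the probability space. Peyre [12] uses this device with a different measure. Fix $\ell>0$ and consider on $\mathbf R^2$ the measure

$$d\mu=\frac{e^{x+y}}{2\sinh\ell}\,1_{\{|x-y|\le\ell\}}\,dx\,dy.$$

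Its marginals are $e^{2x}dx$ and $e^{2y}dy$. For a compactly supported step function $g$, put

$$\varphi(y)=e^yg(y),\qquad\psi(x)=\frac1{2\ell}\int_{x-\ell}^{x+\ell}\varphi(y)\,dy. \tag{9}$$

The conditional mean of $g(y)$ given $x$ is $e^{-x}\psi(x)\,\ell/\sinh\ell$. The second moments of $g$ and of its conditional mean are therefore

$$S(g):=\|\varphi\|_2^2,\qquad B(g):=\Lambda(\ell)\|\psi\|_2^2,$$

where the norms refer to Lebesgue measure. Let $k_N(\ell)$ be the supremum of $B(g)/S(g)$ over those $g$ with $S(g)>0$ which take at most $n=N-1$ nonzero values.

### 4.1. Reduction to Finite Systems

**Lemma 4.1** *If $0<\ell<\ell_0$, then $D_N(\ell_0)\ge\Lambda(\ell)/k_N(\ell)$.*

**Proof.** Choose $R>2\ell$ and restrict $\mu$ to $x\in[-\ell,R+\ell]$. Divide this interval, and also $[0,R]$, into finitely many subintervals. Let $X$ be the subinterval containing $x$. Let $Y$ be the subinterval containing $y$ if $y\in[0,R]$, and a new symbol $*$ otherwise. Add an atom of mass $W$ at $(X,Y)=(*,*)$ and divide by the total mass $Z$.

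After subtraction of a constant, any function of $Y$ vanishes at $*$. It is then a step function $g$ supported in $[0,R]$. We have $Z\,E[g^2]=S(g)$, and Jensen's inequality gives $Z\,E[(E[g|X])^2]\le B(g)$. The quotient in (3) for $g-Eg$ is

$$\frac{E[(E[g|X])^2]-(Eg)^2}{E[g^2]-(Eg)^2}\le\frac{E[(E[g|X])^2]}{E[g^2]}\le\frac{B(g)}{S(g)}. \tag{10}$$

Hence $\kappa_N\le k_N(\ell)$ for this system.

Next take for $g$ step approximations of $e^{-y}1_{[0,R]}$. Let $W\to\infty$, so that $Z(Eg)^2\to0$, and then let both meshes tend to zero. The left side of (10) tends to $\Lambda(\ell)\|\psi\|_2^2/R$, where $\psi$ is the moving average of $1_{[0,R]}$. This limit is at least $\Lambda(\ell)(1-2\ell/R)$. For every small $\epsilon>0$ we thus obtain a finite system with

$$\kappa_N\le k_N(\ell),\qquad\lambda\ge\Lambda(\ell)-\epsilon>\Lambda(\ell_0).$$

Finally, replace $X$ by an erasure symbol with probability $1-\Lambda(\ell_0)/\lambda$, independently of $(X,Y)$. This multiplies $\langle f,Qf\rangle$ by $\Lambda(\ell_0)/\lambda$ for every centered $f$. The new system has second eigenvalue $\Lambda(\ell_0)$ and the same ratio $\lambda/\kappa_N$. □

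### 4.2. Coarse Quantizers

**Lemma 4.2** *With $h=h(\ell)$, we have $k_N(\ell)\le\min\{n(1-h),\ 1-h/n\}$.*

**Proof.** By (9), $B(g)=\iint\omega(y,y')g(y)g(y')\,dy\,dy'$, where

$$\omega(y,y')=\frac{e^{y+y'}\,(2\ell-|y-y'|)_+}{4\sinh^2\ell}.$$

Direct integration gives

$$\int\omega(y,y')\,dy'=e^{2y},\qquad\int\operatorname{sgn}(y'-y)\,\omega(y,y')\,dy'=\frac{\sinh2\ell-2\ell}{2\sinh^2\ell}\,e^{2y}=h\,e^{2y}.$$

The first identity shows that

$$S(g)-B(g)=\frac12\iint\omega(y,y')\,(g(y)-g(y'))^2\,dy\,dy'. \tag{11}$$

We integrate the second over a finite union $A$ of bounded intervals. The contribution of $A\times A$ cancels by antisymmetry, so

$$h\,S(1_A)\le\iint_{A\times A^c}\omega=S(1_A)-B(1_A). \tag{12}$$

Now let $g$ take at most $n$ nonzero values. To each pair $\alpha<\alpha'$ of consecutive values, with $0$ included, associate the function $(\alpha'-\alpha)1_{\{g\ge\alpha'\}}$ if $\alpha\ge0$, and $-(\alpha'-\alpha)1_{\{g\le\alpha\}}$ if $\alpha'\le0$. This writes $g$ as a sum of at most $n$ functions $g_i$. Each is a nondecreasing function of $g$ which vanishes where $g$ does. Consequently

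$$\sum_ig_i^2\le g^2\le n\sum_ig_i^2,\qquad (g(y)-g(y'))^2\ge\sum_i(g_i(y)-g_i(y'))^2.$$

Since $B$ is a positive semidefinite quadratic form, (12) gives

$$B(g)\le n\sum_iB(g_i)\le n(1-h)\sum_iS(g_i)\le n(1-h)\,S(g).$$

From (11) and (12) we also get $S(g)-B(g)\ge h\sum_iS(g_i)\ge(h/n)\,S(g)$. □

### 4.3. Fine Quantizers

For large $N$ the previous lemma says nothing. The obstruction is then different. A nearly optimal $\varphi$ must be almost constant over a long interval, while $g=e^{-y}\varphi$ has only $n$ values with which to cover that interval.

**Lemma 4.3** *We have $1-k_N(\ell)/\Lambda(\ell)\ge\frac1{222}\min\{1,\ \ell^2,\ \ell/n\}$.*

**Proof.** Let $g$ take at most $n$ nonzero values and normalize $\|\varphi\|_2=1$. We must bound $\delta:=1-\|\psi\|_2^2$ from below.

The map $\varphi\mapsto\psi$ has the Fourier multiplier $\sigma(\xi)=\sin(\ell\xi)/(\ell\xi)$, so $\delta>0$. Since $-\frac13\le\sigma\le1$, we have $(1-\sigma)^2\le2(1-\sigma^2)$. The elementary inequality $\sin^2t\le3t^2/(3+t^2)$ gives $\ell^2\xi^2\sigma^2\le3(1-\sigma^2)$. By Plancherel's theorem,

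$$\|\psi-\varphi\|_2^2\le2\delta,\qquad\|\psi'\|_2\le b:=\frac{\sqrt{3\delta}}{\ell},\qquad\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2\le b. \tag{13}$$

We may assume $\delta\le1/64$, and we put $\epsilon=4\sqrt\delta\le\frac12$. Let $U$ be the union of the intervals $\{t:|t-\alpha|\le\epsilon|\alpha|\}$ over the nonzero values $\alpha$ of $g$. Let $G(y)=e^{-y}\psi(y)$.

Where $G\notin U$ we have $|\psi-\varphi|\ge\epsilon|\varphi|$, and hence $|\psi|\le\frac3{2\epsilon}|\psi-\varphi|$. Therefore

$$\int_{\{G\in U\}}\psi^2\ge1-\delta-\frac{9}{4\epsilon^2}\cdot2\delta=1-\delta-\frac9{32}\ge\frac12. \tag{14}$$

To bound the same integral from above, let $\Psi(t)=\int_0^ts\,1_U(s)\,ds$. The function $e^{2y}\Psi(G(y))$ is Lipschitz and has compact support, so its derivative integrates to zero. Since $G'=e^{-y}(\psi'-\psi)$, this means

$$\int_{\{G\in U\}}\psi^2=\int_{\{G\in U\}}\psi\psi'+2\int e^{2y}\,\Psi(G(y))\,dy. \tag{15}$$

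The first term on the right is at most $b$. For the second we use

$$\Psi(t)\le\sum_\alpha2\epsilon\alpha^2\,1_{\{|t|\ge|\alpha|/2\}}.$$

By (13), $|G(y)|\ge|\alpha|/2$ forces $e^{2y}\le4b/\alpha^2$. Each $\alpha$ thus contributes at most $8\epsilon b$ to the second term. Combining (14) and (15), we find

$$\frac12\le b+8n\epsilon b=\frac{\sqrt{3\delta}}{\ell}+\frac{32\sqrt3\,n\delta}{\ell}.$$

One of the two summands is at least $\frac14$. Hence $\delta\ge\ell^2/48$ or $\delta\ge\ell/(222n)$. □

The bounds in Lemmas 4.2 and 4.3 are continuous in $\ell$. Letting $\ell\uparrow\ell_0$ in Lemma 4.1 proves the following.

**Corollary 4.4** *For all $\ell>0$ and $N\ge2$,*

$$D_N(\ell)\ge\max\left\{\frac{d(\ell)}{n},\quad\frac{\Lambda(\ell)}{1-h(\ell)/n},\quad1+\frac1{222}\min\Big\{1,\ell^2,\frac\ell n\Big\}\right\}.$$

## 5. Normalized Cuts and the Delay for Two Classes

We can now determine exactly what the first phase transition guarantees about the normalized cut.

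**Theorem 5.1** *(i) Assume (P). There is a level set $A$ of $v$ such that*

$$\lambda\le r\,\big(\coth r-Ncut(A)\big)\qquad\text{for all }r>0. \tag{16}$$

*In particular, if $1/\lambda=(\sinh\ell/\ell)^2$ with $\ell>0$, then*

$$Ncut(A)\le\coth\ell-\frac{\ell}{\sinh^2\ell}.$$

*(ii) For all $\ell,\epsilon>0$ there is a finite system $p(X,Y)$ with $\beta^*=(\sinh\ell/\ell)^2$ in which every cut has $Ncut\ge h(\ell)-\epsilon$.*

*Consequently*

$$D_2(\ell)=\frac{2\ell^2}{2\ell-1+e^{-2\ell}}.$$

**Proof.** Let $A$ be the level set with the smallest normalized cut. By Lemmas 2.1 and 3.1(c), $m(0)\le\tilde\kappa_2=1-Ncut(A)$. We apply Lemma 3.2 to $m$ with $M=2r$, and bound the other terms by Lemma 3.1(a):

$$2\lambda\le2r\Big(1-Ncut(A)+2\sum_{k\ge1}e^{-2rk}\Big)=2r\,\big(\coth r-Ncut(A)\big).$$

This is (16). The choice $r=\ell$ gives $Ncut(A)\le h(\ell)$, that is, $\lambda/\tilde\kappa_2\le d(\ell)$.

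Corollary 4.4 gives $D_2(\ell)\ge d(\ell)$. By Lemma 2.1 this is statement (ii), and the formula for $D_2$ follows from (6). □

**Corollary 5.2** *Under (P), the best level set $A$ satisfies*

$$1-\lambda_2\ge\tfrac34\,Ncut(A)^2.$$

*The constant $\frac34$ cannot be increased, even if $A$ is chosen among all cuts and only graphs $H$ of finite systems are considered.*

**Proof.** We may assume $Ncut(A)>0$. By (4) and (16), $\lambda\le1+r^2/3-r\,Ncut(A)$, and we take $r=\frac32Ncut(A)$. Optimality follows from Theorem 5.1(ii), because $(1-\Lambda(\ell))/h(\ell)^2\to\frac34$ as $\ell\to0$. □

At the other end of the range, let $\kappa=1-\min Ncut$ tend to $0$, and choose $e^{2r}=\kappa^{-1}\ln(1/\kappa)$ in (16). We get $\lambda_2\le(\frac12+o(1))\,\kappa\ln(1/\kappa)$, which is the second improvement of (2) stated in the introduction.

**Remark 5.3** The Approximate Normalized Cut in [1] splits $Y$ by the sign of $v$. Fixed thresholds are known to be unreliable in spectral partitioning [16], and Theorem 5.1 does require a search over the level sets.

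To see this, let $Y$ have four symbols with probabilities $(\epsilon,\frac12-\epsilon,\frac12-\epsilon,\epsilon)$ and signs $(+,+,-,-)$. Fix $a\in(0,1)$ and put $u=(a,\epsilon^2,\epsilon^2,a)$. Let $X$ reveal the sign of $y$ with probability $u(y)$, and be an erasure otherwise.

On centered functions $Q$ has two nonzero eigenvalues, $E[u^2]/E[u]$ and the smaller number $\operatorname{Var}(u)/(E[u]-E[u]^2)$. The first has the eigenvector $(a,\epsilon^2,-\epsilon^2,-a)$, and the cut by sign has $Ncut=1-E[u]$. As $\epsilon\to0$ we have $\beta^*\to1/a$, while the transition of the sign-quantized system tends to infinity.

**Remark 5.4** Later phase transitions are governed by the stochastic matrices $V^\nu(q)$ of [1, Section 5], with entries

$$V^\nu(q)_{y'y}=\sum_x\frac{p(x,y)\,p(x,y')\,q(\nu|y')}{p(x,\nu)\,p(y)}.$$

Suppose that $q$ has positive entries. Then $V^\nu(q)$ is the transpose of the matrix $Q$ of the conditional system $p(x,y|\nu)=p(x,y)q(\nu|y)/p(\nu)$, so Theorem 5.1 applies to each class. If the second eigenvalue of $V^\nu(q)$ equals $1/\beta=\Lambda(\ell)$, then the smallest normalized cut of the conditional system lies between $1-1/\beta$ and $h(\ell)$.

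## 6. The Delay in the General Case

In this section we assume (P) and $\lambda=\Lambda(\ell)$, and we abbreviate $\tilde\kappa=\tilde\kappa_N$. We apply Lemma 3.1(c) to $n$ equally spaced points, with weights that depend on the size of $n$.

### 6.1. Few Classes

**Lemma 6.1** *We have*

$$1-\tilde\kappa\le e^{2\ell(n-1)}\,\frac{h(\ell)}{n}. \tag{17}$$

*Moreover, for every $\theta>0$ and $M=n\theta+2\ell$,*

$$\lambda\Big(1-\frac{M}{4\ell^2}\Big)\le\tilde\kappa\,\frac{M}{2n}\coth\frac\theta2. \tag{18}$$

**Proof.** For the moment let $\theta,M>0$ be arbitrary. Put

$$F(s)=\sum_{i,j=1}^nm(s+(i-j)\theta),\qquad\Sigma=\sum_{i,j=1}^ne^{-\theta|i-j|}.$$

The transform $\hat F$ is $\hat m$ times the squared modulus of an exponential sum. Hence $\hat F\ge0$ and $\hat F(0)=2\lambda n^2$. Lemmas 3.1 and 3.2 give

$$\frac{2\lambda n^2}{M}\le\tilde\kappa\,\Sigma+\sum_{k\ne0}\sum_{i,j}e^{-|kM+(i-j)\theta|}. \tag{19}$$

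First take $\theta=2\ell$ and $M=n\theta$. If the term $k=0$ were included, the last sum would be $n\coth\ell$. Thus (19) reads

$$(1-\tilde\kappa)\,\Sigma\le n\,(\coth\ell-\lambda/\ell)=n\,h(\ell).$$

Since $\Sigma\ge n^2e^{-2\ell(n-1)}$, we obtain (17).

Next take any $\theta$ and $M=n\theta+2\ell$. Then $|kM+(i-j)\theta|\ge2\ell|k|$ for $k\neq0$, so the last sum in (19) is at most $2n^2/(e^{2\ell}-1)$. This is at most $n^2\lambda/(2\ell^2)$, because $\lambda=4\ell^2e^{2\ell}/(e^{2\ell}-1)^2$. Together with $\Sigma\le n\coth(\theta/2)$, this gives (18). □

### 6.2. Many Classes

For large $n$ we need to know that $\hat m$ stays close to its upper bound at frequencies small compared with $1/\ell$.

**Lemma 6.2** *There is an absolute constant $C_1$ such that, for all $\xi$,*

$$\hat m(\xi)\ge\frac{2\lambda\,(1-C_1\ell^2\xi^2)}{1+\xi^2}.$$

**Proof.** We start from

$$2\lambda-\hat m(\xi)=\int m(s)\,(1-\cos\xi s)\,ds. \tag{20}$$

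By Lemma 3.1(a) the right side is at most $2\xi^2/(1+\xi^2)$. Hence

$$\hat m(\xi)\ge\frac{2\lambda\,\big(1-(\lambda^{-1}-1)\xi^2\big)}{1+\xi^2}.$$

In view of (5), this settles the case $\ell\le1$.

Let $\ell>1$. Let $\eta$ equal $1$ on $[-2\ell,2\ell]$, vanish outside $[-3\ell,3\ell]$, and be linear in between. The function $f(s)=\eta(s)(1-\cos\xi s)$ satisfies $|f|\lesssim\ell^2\xi^2$ and $|f'|\lesssim\ell\xi^2$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\hat f\|_1\lesssim\Big(\int\frac{d\zeta}{1+\ell^2\zeta^2}\Big)^{1/2}\big(\|f\|_2^2+\ell^2\|f'\|_2^2\big)^{1/2}\lesssim\ell^2\xi^2.$$

Since $0\le\hat m\le2\lambda$, Parseval's identity gives $\int mf\lesssim\lambda\ell^2\xi^2$. By Lemma 3.1(a), the rest of the integral in (20) is at most

$$\int_{|s|>2\ell}e^{-|s|}\,\frac{\xi^2s^2}{2}\,ds\lesssim\ell^2e^{-2\ell}\xi^2\lesssim\lambda\xi^2.$$

Thus $\hat m(\xi)\ge2\lambda(1-C_1\ell^2\xi^2)$. The claim follows because $\hat m\ge\hat m/(1+\xi^2)$. □

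**Lemma 6.3** *There is an absolute constant $C_2$ such that $1-\tilde\kappa/\lambda\le C_2\,\ell/n$ whenever $n\ell\ge1$.*

**Proof.** Let $\theta=\sqrt{\ell/n}$, so that $n\theta\ge1$. We use the points $u_j=j\theta$ and the usual sine window. That is, $c_j$ is proportional to $\sin(\pi j/(n+1))$ for $1\le j\le n$, is zero for other $j$, and $\sum c_j^2=1$. Then

$$\sum_j(c_j-c_{j+1})^2=2-2\cos\frac{\pi}{n+1}\le\frac{\pi^2}{n^2}.$$

Put $P(\xi)=\frac{\theta}{2\pi}\big|\sum_jc_je^{ij\theta\xi}\big|^2$. This function has period $2\pi/\theta$, and it is a probability density on $I=[-\pi/\theta,\pi/\theta]$.

By Fourier inversion, Lemma 3.1(c) says that $\int P\hat m\le2\tilde\kappa\int P/(1+\xi^2)$. We bound $\hat m$ from below by Lemma 6.2 on $I$, and by $0$ outside $I$. This gives

$$\Big(1-\frac{\tilde\kappa}{\lambda}\Big)\int_{\mathbf R}\frac{P}{1+\xi^2}\le C_1\ell^2\int_I\xi^2P+\int_{\mathbf R\setminus I}\frac{P}{\xi^2}. \tag{21}$$

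On $I$ we have $\xi^2\le\frac{\pi^2}{4\theta^2}|1-e^{i\theta\xi}|^2$. Therefore

$$\int_I\xi^2P\le\frac{\pi^2}{4\theta^2}\sum_j(c_j-c_{j+1})^2\le\frac{25}{(n\theta)^2}\le25.$$

By Jensen's inequality, the integral on the left of (21) is at least $1/26$. By periodicity, the last integral in (21) is at most

$$2\sum_{k\ge1}\frac{\theta^2}{(2k-1)^2\pi^2}=\frac{\theta^2}{4}.$$

Substituting $\theta^2=\ell/n$, we obtain $1-\tilde\kappa/\lambda\le26\,(25C_1+\frac14)\,\ell/n$. □

### 6.3. The Size of the Delay

**Theorem 6.4** *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $\ell>0$,*

$$1+c\,\frac{\ell}{N}\le D_N(\ell)\le1+C\,\frac{\ell}{N}.$$

*For each fixed $N$,*

$$D_N(\ell)-1\sim\frac{2\ell}{3(N-1)}\quad(\ell\to0),\qquad\qquad D_N(\ell)\sim\frac{\ell}{N-1}\quad(\ell\to\infty).$$

*The upper bounds hold for every graph satisfying (P) with $\lambda=\Lambda(\ell)$, and they are achieved by threshold quantizers of the bifurcating direction.*

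**Proof.** Since $n\le N\le2n$, it suffices to prove the first statement with $n$ in place of $N$.

We begin with the upper bound. The quantity $\delta_n:=\lambda/\tilde\kappa_{n+1}-1$ is nonincreasing in $n$. We have three estimates for small $n$.

- If $n=1$, Theorem 5.1 and (6) give $\delta_1\le\ell$.
- If $n\le1/(4\ell)$, then (17) and (4) give $1-\tilde\kappa\le2\ell/n\le\frac12$. Hence $\delta_n\le4\ell/n$.
- If $n\le\ell$, take $\theta=1$ in (18). Then $M\le3\ell$ and $1-M/(4\ell^2)\ge\frac14$. Hence $\delta_n\le6\coth(\frac12)\,\ell/n\le13\ell/n$.

Thus $\delta_n\le13\ell/n$ for all $n\le n_0:=\lfloor\max\{1,\ell,1/(4\ell)\}\rfloor$.

Put $C_3=\max\{8,4C_2\}$. If $n\ge C_3n_0$, then $n\ell\ge1$ and $C_2\ell/n\le\frac12$, and Lemma 6.3 gives $\delta_n\le2C_2\ell/n$. If $n_0<n<C_3n_0$, then $\delta_n\le\delta_{n_0}\le13C_3\,\ell/n$. This proves the upper bound.

For the lower bound we use the three terms of Corollary 4.4 in turn.

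- If $\ell\ge2n$, then (6) gives $D_N-1\ge\ell/n-1\ge\ell/(2n)$.
- If $\ell\le1/(4n)$, then (5) gives $D_N-1\ge h/n-(1-\Lambda)\ge\ell/(2n)-\ell^2\ge\ell/(4n)$.
- Otherwise $\min\{1,\ell^2,\ell/n\}\ge\ell/(4n)$, and so $D_N-1\ge\ell/(888n)$.

Finally, fix $N$. For small $\ell$, Corollary 4.4 and (17) give

$$\frac{\Lambda(\ell)}{1-h(\ell)/n}\le D_N(\ell)\le\frac{\Lambda(\ell)}{1-e^{2\ell(n-1)}h(\ell)/n}.$$

Both sides equal $1+2\ell/(3n)+O(\ell^2)$. As $\ell\to\infty$, (18) with $\theta=\sqrt\ell$ gives $D_N(\ell)\le(1+o(1))\,\ell/n$. Corollary 4.4 and (6) give $D_N(\ell)\ge\ell/n$. □

## 7. Conclusions

The first phase transition does not depend on the number of soft classes, but it does depend on the number of hard classes through which the data are observed. For finite systems with $1<\beta^*<\infty$, the worst relative delay is of order $\ell/N$, where $\beta^*=(\sinh\ell/\ell)^2$.

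For weakly dependent variables, on the order of $\ln\beta^*$ classes are therefore sufficient, and in the worst case necessary, to preserve the transition within a fixed factor. As $N$ grows the worst delay decays like $1/N$, more slowly than the rate $N^{-2}$ familiar from high-resolution scalar quantization. Thresholding the bifurcating direction achieves these bounds.

For two classes the delay measures the error of the spectral relaxation of the Normalized Cut problem, and we have found its worst case exactly. The upper bound uses only nonnegativity and positive semidefiniteness of the weights, while the extremal examples come from joint distributions $p(X,Y)$. The graphs of the Information Bottleneck are thus extremal for Cheeger's inequality among all finite reversible chains with nonnegative spectrum.

For $N\ge3$ we have determined $D_N(\ell)$ up to absolute constants, and asymptotically at both ends of the range of $\ell$. Its exact value remains open.

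## References and Notes

1. Gedeon, T.; Parker, A.E.; Dimitrov, A.G. The mathematical structure of information bottleneck methods. *Entropy* **2012**, *14*, 456–479.
2. Gedeon, T.; Campion, C.; Parker, A.E.; Aldworth, Z. Annealing an information type cost function computes the normalized cut. *Pattern Recogn.* **2008**, *41*, 592–606.
3. Shi, J.; Malik, J. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* **2000**, *22*, 888–905.
4. Dimitrov, A.G.; Miller, J.P. Neural coding and decoding: Communication channels and quantization. *Netw. Comput. Neural Syst.* **2001**, *12*, 441–472.
5. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. In Proceedings of the 37th Annual Allerton Conference on Communication, Control, and Computing, Monticello, IL, USA, 1999.
6. Anantharam, V.; Gohari, A.; Kamath, S.; Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. **2013**, arXiv:1304.6133.
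7. Lawler, G.F.; Sokal, A.D. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Trans. Am. Math. Soc.* **1988**, *309*, 557–580.
8. Sinclair, A.; Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* **1989**, *82*, 93–133.
9. Montenegro, R. Sharp edge, vertex, and mixed Cheeger type inequalities for finite Markov kernels. **2006**, arXiv:math/0606167.
10. Bradley, R.C.; Bryc, W.; Janson, S. On dominations between measures of dependence. *J. Multivariate Anal.* **1987**, *23*, 312–329.
11. Bilu, Y.; Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **2006**, *26*, 495–519.
12. Peyre, R. Sharp equivalence between ρ- and τ-mixing coefficients. *Studia Math.* **2013**, *216*, 245–270. See also Chapter 2 of *Tensorizing Maximal Correlations*, arXiv:1004.1602.
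13. Bhatt, A.; Nazer, B.; Ordentlich, O.; Polyanskiy, Y. Information-distilling quantizers. **2018**, arXiv:1812.03031.
14. Doob, J.L. Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Stat.* **1949**, *20*, 393–403.
15. Cohn, H.; Elkies, N. New upper bounds on sphere packings I. *Ann. Math.* **2003**, *157*, 689–714.
16. Guattery, S.; Miller, G.L. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.* **1998**, *19*, 701–719.
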